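# A Short Proof of the Equivalence Theorem for Overlapping Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed estimators often have to combine data whose joint error covariance is known only through bounds. Overlapping covariance intersection (OCI) treats the case in which this covariance is a known positive definite matrix plus a term subject to several, possibly overlapping, bounds. Pedroso, Batista, and Heemels showed that the resulting worst-case design problem is equivalent to one in which the gain is eliminated and the uncertainty enters through a single, possibly singular, information matrix. This paper gives a short proof of their theorem, with the same explicit maps between solutions. It uses only the Schur complement and one normal equation. Every assertion holds for an arbitrary cost, except the optimality of the tightened covariance bound returned by one of the maps. That assertion holds for nondecreasing costs, and for continuous costs that satisfy the original strict monotonicity assumption. An example shows that it can fail under that assumption alone. The feasibility test and the family-optimal program for OCI follow in a few lines.

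## I. Introduction

The agents of a large network exchange estimates whose errors have a common history. They usually cannot track the resulting correlations, and ignoring them makes the reported uncertainty too small. Covariance intersection (CI) [2] responds by reporting a bound that is valid for every joint covariance compatible with what is known.

Pedroso, Batista, and Heemels [1] recently extended this approach to several bounds on overlapping parts of a covariance matrix. Their main result, [1, Theorem 1], replaces the search for a fusion gain by a search for a lower bound $Y$ on the inverses of the admissible covariances. Their feasibility test and their semidefinite program both rest on it.

> The matrix $Y$ may be singular, and much of the proof in [1] is devoted to its kernel. In this paper the kernel needs no separate treatment. Each direction of the theorem reduces to one displayed computation.

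### A. Motivating Example

Two sensors measure the same scalar with error covariance $I_2+P$. All that is known about $P\succ0$ is that $P_{11}\le1$. Any weight on the second sensor makes the worst-case variance infinite, so the only usable unbiased gain is $[1\;\;0]$. Its worst-case variance is $2$.

No matrix bounds all admissible $P$ from above, but $Y=\operatorname{diag}(1,0)$ bounds all their inverses from below. One cannot return to covariances by using $Y^+$ in place of $P$. Least squares with covariance $I_2+Y^+$ gives the gain $[1/3\;\;2/3]$, which favors the sensor about which nothing is known. The proof below therefore never converts $Y$ into a covariance.

### B. State-of-the-art

Three lines of work are relevant.

1. *Optimality of CI.* For two estimates, CI is optimal among conservative linear unbiased fusion rules [3]. This has been extended to errors with a known component [4] and to partial state estimates [5]. The latter work also handles singular information matrices and gives a semidefinite formulation. These results concern specific admissible sets for two estimates.

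2. *OCI.* The proof in [1] is the closest work, and the only earlier proof of the theorem known to us. One direction uses a spectral decomposition, block inversion, and the Woodbury formula. The other uses a second spectral decomposition, an auxiliary problem with a kernel constraint on the gain, a change of basis, and the Gauss–Markov theorem. It then needs a pseudoinverse identity, which is proved by regularizing and passing to a limit. (A companion paper cited in [1], which relates OCI to other CI problems, was not available to us.)

3. *Linear models.* Our normal equation is the one that eliminates the random effects from Henderson's mixed-model equations [6], [7], with $Y$ in the role of their inverse covariance. The Gram matrix step in (11) adapts the classical covariance-inequality argument behind the Gauss–Markov and Cramér–Rao bounds [8]. The Schur complement criterion with pseudoinverses is due to Albert [9].

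The problem and the solution formulas are those of [1]. We also keep the Schur complement step by which [1] obtains $Y$ from a feasible gain. In the feasibility proof we reuse its rank-one perturbation of $P$ and its average of the bounds.

### C. Contributions

For a positive definite known covariance term, as in [1], this paper does the following.

(a) It proves the equivalence theorem from the three identities in (5), which replace all the steps listed in item 2 above. No result of [1] is assumed.

(b) It identifies what the theorem needs from the cost. One assertion of [1, Theorem 1] is false for some discontinuous costs admitted there. We prove it under a necessary and sufficient condition, which every continuous cost admitted in [1] satisfies. The other assertions need no hypothesis on the cost.

(c) It derives the feasibility test [1, Theorem 2] and the family-optimal program [1, Corollary 2] from the same identities.

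### D. Notation

We write $S^n_+$ and $S^n_{++}$ for the symmetric positive semidefinite and positive definite $n\times n$ matrices, and $\succeq$ and $\succ$ for the associated orders. The Moore–Penrose inverse of $A$ is $A^+$. A cost $J$ is *nondecreasing* if $B\preceq B'$ implies $J(B)\le J(B')$. A *solution* of an optimization problem is a global minimizer.

## II. Problem Formulation

A state $x\in\mathbb R^n$ is observed through $z=Hx+e$, where $H\in\mathbb R^{o\times n}$. The error $e$ has zero mean and covariance $R+CPC^\top$. The matrices $R\in S^o_{++}$ and $C\in\mathbb R^{o\times m}$ are given, while $P$ is only known to lie in

$$
\mathcal P:=\{P\in S^m_{++}: W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\}. \tag{1}
$$

Here $W_b\in\mathbb R^{o_b\times m}$ and $X_b\in S^{o_b}_{++}$. The set $\mathcal P$ is nonempty, since it contains all small positive multiples of $I$.

The estimate $Kz$ is unbiased when $KH=I$. Given a cost $J:S^n_+\to\mathbb R$, the OCI problem is

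$$
\begin{aligned}
\min_{K\in\mathbb R^{n\times o},\ B\in S^n_+}\quad &J(B)\\
\text{s.t.}\quad &KH=I,\\
&B\succeq K(R+CPC^\top)K^\top\quad\forall P\in\mathcal P .
\end{aligned}\tag{2}
$$

The following hypothesis is imposed in [1]. We use it only where it is named.

**Assumption 1.** If $B,B'\in S^n_+$ and $B\prec B'$, then $J(B)<J(B')$.

## III. Overlapping Covariance Intersection

The reformulation of (2) proposed in [1] is

$$
\min_{Y\in S^m_+,\ U,B\in S^n_+}\ J(B) \tag{3a}
$$

subject to

$$
\begin{bmatrix}B&I\\ I&H^\top R^{-1}H-U\end{bmatrix}\succeq0, \tag{3b}
$$

$$
\begin{bmatrix}U&H^\top R^{-1}C\\ C^\top R^{-1}H&Y+C^\top R^{-1}C\end{bmatrix}\succeq0, \tag{3c}
$$

$$
Y\preceq P^{-1}\quad\forall P\in\mathcal P. \tag{3d}
$$

Section III-A analyzes constraint (3c), Section III-B states the equivalence of (2) and (3), and Section III-C draws the computational consequences.

### A. Analysis of the Normal Equation

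For $Y\in S^m_+$, define

$$
\begin{aligned}
L_Y&:=(Y+C^\top R^{-1}C)^+C^\top R^{-1}H, &\qquad E_Y&:=R^{-1}(H-CL_Y),\\
U_Y&:=H^\top R^{-1}CL_Y, & G_Y&:=H^\top R^{-1}H-U_Y .
\end{aligned}\tag{4}
$$

One may read $L_Y$ as the coefficients of a regression of $H$ on $C$ with penalty $Y$, and $E_Y$ as the weighted residual. Directly from (4), $U_Y\in S^n_+$, the matrix $G_Y$ is symmetric, and $G_Y=E_Y^\top H$.

**Lemma 1.** *Let $Y\in S^m_+$. Then (3c) holds if and only if $U\succeq U_Y$. Moreover, with the subscript $Y$ omitted,*

$$
H=RE+CL,\qquad C^\top E=YL,\qquad G=E^\top RE+L^\top YL. \tag{5}
$$

*Proof.* See Appendix A. ∎

The middle identity is the normal equation of the regression. It holds whatever the rank of $Y$.

### B. Equivalence of the Two Problems

**Theorem 1.** *Let $R\succ0$, let $\mathcal P$ be the set (1) or any other nonempty subset of $S^m_{++}$, and let $J:S^n_+\to\mathbb R$ be arbitrary.*

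*(i) The same matrices $B$ occur in the feasible points of (2) and of (3). In particular, (2) is feasible if and only if (3) is.*

*(ii) If $(Y^\star,U^\star,B^\star)$ solves (3), then $G_{Y^\star}\succ0$ and $(K^\star,B^\star)$ solves (2), where*

$$
K^\star:=G_{Y^\star}^{-1}E_{Y^\star}^\top. \tag{6}
$$

*(iii) If $(K^\circ,B^\circ)$ solves (2), then the matrices*

$$
\begin{aligned}
Y^\bullet&:=(K^\circ C)^\top(B^\circ-K^\circ RK^{\circ\top})^+K^\circ C,\\
U^\bullet&:=U_{Y^\bullet},\qquad B^\bullet:=G_{Y^\bullet}^{-1}
\end{aligned}\tag{7}
$$

*are well defined, $0\prec B^\bullet\preceq B^\circ$, and $(Y^\bullet,U^\bullet,B^\circ)$ solves (3).*

*(iv) In the setting of (iii), $(Y^\bullet,U^\bullet,B^\bullet)$ is feasible for (3), and it solves (3) if and only if $J(B^\bullet)\le J(B^\circ)$. This inequality holds if $J$ is nondecreasing. It also holds if $J$ satisfies Assumption 1 and is lower or upper semicontinuous on $S^n_{++}$.*

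*Proof.* See Appendix B. ∎

Formulas (6) and (7) are those of [1, Theorem 1]. For (6), note that

$$
E_Y^\top=H^\top R^{-1}\big(R-C(Y+C^\top R^{-1}C)^+C^\top\big)R^{-1},\qquad G_Y=E_Y^\top H .
$$

**Example 1.** In Section I-A we have $H=[1\;\;1]^\top$, $R=C=I_2$, and $Y=\operatorname{diag}(1,0)$. Then $L_Y=[1/2\;\;1]^\top$, $E_Y=[1/2\;\;0]^\top$, and $G_Y=1/2$. This gives the correct gain $G_Y^{-1}E_Y^\top=[1\;\;0]$ and the correct bound $G_Y^{-1}=2$.

**Remark 1.** Part (iv) covers the trace, the determinant, and every continuous or convex cost that satisfies Assumption 1. (A convex cost is continuous on $S^n_{++}$.) In [1], the optimality of $(Y^\bullet,U^\bullet,B^\bullet)$ is asserted under Assumption 1 alone. The argument there uses that the least matrix of a set, in the order $\preceq$, minimizes $J$ on that set. Assumption 1 does not guarantee this, and the next example shows that the assertion itself can fail. This is the only point at which our statement is more restrictive than that of [1].

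**Example 2.** Take $H=R=I_2$, $C=[1\;\;0]^\top$, and $m=M=W_1=X_1=1$. The feasible points of (2) are the pairs $(I_2,B)$ with $B\succeq B_0:=\operatorname{diag}(2,1)$. Let

$$
J(B):=\begin{cases}B_{11}+1,&\text{if }B_{11}>2\text{ or }B=B_0,\\ B_{11},&\text{otherwise.}\end{cases}
$$

If $B\prec B'$, then $B_{11}<B'_{11}$, and $B'$ falls in the first case whenever $B$ does. Thus Assumption 1 holds. The pair $(I_2,2I_2)$ solves (2) with cost $2$. For this pair, (7) gives $Y^\bullet=1$, $U^\bullet=\operatorname{diag}(1/2,0)$, and $B^\bullet=B_0$, whose cost is $3$. By Theorem 1(i), the optimal value of (3) is $2$, so this triple does not solve (3).

### C. Efficient OCI Solution

From now on $\mathcal P$ is the set (1). Put $W:=[W_1^\top\;\cdots\;W_M^\top]^\top$ and $Y_b:=W_b^\top X_b^{-1}W_b$. The feasibility test of [1] reads as follows in the notation (4).

**Condition 1.** The matrix $G_{W^\top W}$ is nonsingular.

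**Theorem 2.** *For $R\succ0$, the following are equivalent:*

*(i) problem (2) is feasible;*

*(ii) Condition 1 holds;*

*(iii) $Hx=Cv$ and $Wv=0$ imply $x=0$.*

*Proof.* See Appendix C. ∎

Statement (iii) says that no nonzero state can be imitated by an error in a direction that the bounds leave free. It involves neither $R$ nor the matrices $X_b$.

To obtain finitely many constraints, [1] restricts attention to Kahan's family of ellipsoids [10]. For $\omega$ in the simplex $\Delta^M:=\{\omega\in\mathbb R^M_{\ge0}:\sum_b\omega_b=1\}$, set

$$
Y(\omega):=\sum_{b=1}^M\omega_bY_b,\qquad \mathcal P_{\rm KF}(\omega):=\{P\in S^m_{++}:P^{-1}\succeq Y(\omega)\}.
$$

The Kahan-family problem is

$$
\min_{K,\ B\in S^n_+,\ \omega\in\Delta^M}J(B)\quad\text{s.t. the constraints of (2) with }\mathcal P_{\rm KF}(\omega)\text{ in place of }\mathcal P. \tag{8}
$$

Its counterpart without the gain is

$$
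\min_{U,B\in S^n_+,\ \omega\in\Delta^M}J(B)\quad\text{s.t. (3b) and (3c) with }Y=Y(\omega), \tag{9}
$$

which is a semidefinite program when $J$ is the trace.

**Corollary 1.** *Let $R\succ0$ and let $J$ be arbitrary. If $(U^\star,B^\star,\omega^\star)$ solves (9), then $(K^\star,B^\star,\omega^\star)$ solves (8), where $K^\star$ is given by (6) with $Y^\star=Y(\omega^\star)$. Problem (9) is feasible if and only if Condition 1 holds.*

*Proof.* See Appendix D. ∎

## IV. Conclusion

With $R\succ0$, the OCI problem and its reformulation admit exactly the same covariance bounds. Both inclusions follow from one normal equation, whether or not the information matrix is singular, and the same equation decides feasibility. The cost matters only when an optimal bound is replaced by a smaller one. At that step, Assumption 1 together with semicontinuity suffices, while Assumption 1 alone does not.

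## Appendix: Proofs

The only tool is Albert's criterion [9], whose proof we include.

**Proposition 1.** *For a symmetric matrix $Z=\begin{bmatrix}A&F\\F^\top&D\end{bmatrix}$ with square diagonal blocks, the following are equivalent:*

*(a) $Z\succeq0$;*

*(b) $D\succeq0$, $\ DD^+F^\top=F^\top$, and $A\succeq FD^+F^\top$;*

*(c) $A\succeq0$, $\ AA^+F=F$, and $D\succeq F^\top A^+F$.*

*When $F=I$, statement (b) says that $D\succ0$ and $A\succeq D^{-1}$.*

*Proof.* If $Z\succeq0$ and $Dv=0$, the quadratic form of $Z$ vanishes at $(0,v)$. Hence $(0,v)\in\ker Z$, and $Fv=0$. So (a) implies $\ker D\subseteq\ker F$, which means $DD^+F^\top=F^\top$. Whenever this equality holds,

$$
Z=T\operatorname{diag}(A-FD^+F^\top,\ D)\,T^\top,\qquad T:=\begin{bmatrix}I&FD^+\\0&I\end{bmatrix}.
$$

As $T$ is invertible, (a) and (b) are equivalent. Exchanging the blocks gives (c). ∎

### A. Proof of Lemma 1

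For $U=H^\top R^{-1}H$, the matrix in (3c) equals $[H\;\;C]^\top R^{-1}[H\;\;C]+\operatorname{diag}(0,Y)\succeq0$. The first two conditions of Proposition 1(b) therefore hold, and they do not involve $U$. Hence (3c) is equivalent to the third condition, which is $U\succeq U_Y$.

The second condition reads $(Y+C^\top R^{-1}C)L=C^\top R^{-1}H$, that is, $YL=C^\top E$. The identity $H=RE+CL$ is the definition of $E$. Finally,

$$
G=E^\top H=E^\top RE+E^\top CL=E^\top RE+L^\top YL. \qquad\blacksquare
$$

### B. Proof of Theorem 1

We first map feasible points to feasible points, leaving $B$ unchanged.

**Lemma 2.** *Let $\mathcal P\subseteq S^m_{++}$ be nonempty.*

*(i) If $(Y,U,B)$ is feasible for (3), then $G_Y\succ0$ and $(G_Y^{-1}E_Y^\top,B)$ is feasible for (2).*

*(ii) Let $(K,B)$ be feasible for (2), and put $Y:=(KC)^\top(B-KRK^\top)^+KC$. Then $Y\succeq0$, $G_Y\succ0$, and $G_Y^{-1}\preceq B$. Both $(Y,U_Y,B)$ and $(Y,U_Y,G_Y^{-1})$ are feasible for (3).*

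*Proof.* We omit the subscript on $L$, $E$, and $G$.

(i) By Lemma 1, $U\succeq U_Y$, so (3b) gives $\begin{bmatrix}B&I\\I&G\end{bmatrix}\succeq0$. By Proposition 1, $G\succ0$ and $G^{-1}\preceq B$. The gain $K:=G^{-1}E^\top$ satisfies $KH=I$, because $E^\top H=G$.

Let $P\in\mathcal P$. By (3d), $\begin{bmatrix}Y&Y\\Y&P^{-1}\end{bmatrix}\succeq\begin{bmatrix}Y&Y\\Y&Y\end{bmatrix}\succeq0$, so $YPY\preceq Y$ by Proposition 1(b). Now (5) gives

$$
E^\top(R+CPC^\top)E=E^\top RE+L^\top YPYL\ \preceq\ E^\top RE+L^\top YL=G. \tag{10}
$$

Multiplying by $G^{-1}$ on both sides yields $K(R+CPC^\top)K^\top\preceq G^{-1}\preceq B$.

(ii) Put $A:=B-KRK^\top$ and $F:=KC$, so that $Y=F^\top A^+F$. For each $P\in\mathcal P$ we have $A\succeq FPF^\top$, and so $\begin{bmatrix}A&F\\F^\top&P^{-1}\end{bmatrix}\succeq0$ by Proposition 1(b). Proposition 1(c) then gives $A\succeq0$, $AA^+F=F$, and $P^{-1}\succeq Y$. Since $\mathcal P$ is nonempty, it follows that $Y\succeq0$, that (3d) holds, and, again by (c), that $\begin{bmatrix}A&F\\F^\top&Y\end{bmatrix}\succeq0$.

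By (5), $I=KH=KRE+FL$ and $G=E^\top RE+L^\top YL$. Comparing blocks, we obtain

$$
\begin{bmatrix}B&I\\I&G\end{bmatrix}
=\begin{bmatrix}K\\E^\top\end{bmatrix}R\begin{bmatrix}K\\E^\top\end{bmatrix}^{\!\top}
+\begin{bmatrix}I&0\\0&L\end{bmatrix}^{\!\top}\begin{bmatrix}A&F\\F^\top&Y\end{bmatrix}\begin{bmatrix}I&0\\0&L\end{bmatrix}\succeq0. \tag{11}
$$

This is (3b) with $U=U_Y$, and (3c) holds for this $U$ by Lemma 1. By Proposition 1, $G\succ0$ and $G^{-1}\preceq B$, and (3b) remains true with $G^{-1}$ in place of $B$. ∎

Lemma 2 proves part (i) of the theorem. Thus (2) and (3) minimize $J$ over the same set of matrices $B$, and a feasible point of either problem is a solution exactly when its $B$ minimizes $J$ on that set. Part (ii) now follows from Lemma 2(i). Part (iii) and the first sentence of (iv) follow from Lemma 2(ii).

It remains to check the sufficient conditions in (iv). For nondecreasing $J$, use $B^\bullet\preceq B^\circ$. Under Assumption 1, the relation $0\prec B^\bullet\preceq B^\circ$ gives, for $0<\epsilon<1$,

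$$
J((1-\epsilon)B^\bullet)<J(B^\circ),\qquad J(B^\bullet)<J((1+\epsilon)B^\circ).
$$

Let $\epsilon\to0$ in the first inequality if $J$ is lower semicontinuous, and in the second if it is upper semicontinuous. ∎

### C. Proof of Theorem 2

For every $Y\in S^m_+$, (5) shows that $G_Y\succeq0$. We claim that

$$
\ker G_Y=\{x: Hx=Cv\text{ for some }v\in\ker Y\}. \tag{12}
$$

If $Gx=0$, the last identity in (5) forces $Ex=0$ and $YLx=0$. The first then gives $Hx=Cv$ with $v=Lx\in\ker Y$. Conversely, if $Hx=Cv$ and $Yv=0$, then $Gx=E^\top Cv=L^\top Yv=0$. This proves (12). Taking $Y=W^\top W$ shows that (ii) and (iii) are equivalent.

Assume (i). Let $(K,B)$ be feasible, and suppose that $Hx=Cv$ and $Wv=0$. Then $x=KHx=KCv$. For $P\in\mathcal P$ and $t\ge0$, the matrix $P+tvv^\top$ also lies in $\mathcal P$. Hence $B\succeq t\,xx^\top$ for all $t\ge0$, so $x=0$. This proves (iii).

Assume (iii). Proposition 1(b) and (c), applied to $\begin{bmatrix}X_b&W_b\\W_b^\top&P^{-1}\end{bmatrix}$, give $Y_b\preceq P^{-1}$ for all $P\in\mathcal P$ and all $b$. So $\bar Y:=\frac1M\sum_bY_b$ satisfies (3d). Since $\ker\bar Y=\ker W$, (12) gives $G_{\bar Y}\succ0$. By Lemma 1 and Proposition 1, $(\bar Y,U_{\bar Y},G_{\bar Y}^{-1})$ is feasible for (3), and (i) follows from Lemma 2(i). ∎

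### D. Proof of Corollary 1

Fix $\omega$. The set $\mathcal P_{\rm KF}(\omega)$ contains $(Y(\omega)+\epsilon I)^{-1}$ for every $\epsilon>0$. It is therefore nonempty, and for this set (3d) is equivalent to $Y\preceq Y(\omega)$. Increasing $Y$ to $Y(\omega)$ preserves (3c). By Lemma 2, the same pairs $(B,\omega)$ thus occur in the feasible points of (8) and of (9), and Lemma 2(i) supplies the stated gain. This proves the first assertion.

Appendix C shows that $Y_b\preceq P^{-1}$ on $\mathcal P$, so $Y(\omega)$ satisfies (3d) for $\mathcal P$. A feasible point of (9) therefore gives one of (3), and Condition 1 follows from Theorems 1 and 2. Conversely, under Condition 1, the feasible point constructed in Appendix C is feasible for (9) with $\omega_b=1/M$ for all $b$. ∎
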